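# LASSO Pre-screening for Multivariate Random Forests: Reduction to Marginal Screening with Many Outcomes and Independent Noise Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Thakar, Schick and Fu established a sure screening property for the permutation importance of multivariate random forests. In their genome-wide study, the forest sees only the features retained by a multivariate LASSO. We determine when this first step preserves the influential features.

Suppose that the noise features are independent and sub-Gaussian, that few features are influential, and that both $p/n$ and the stable rank of the outcome matrix outgrow every power of $\log p$. Then, outside an explicit margin, the LASSO retains exactly the noise features whose marginal score exceeds an explicit cutoff. This holds simultaneously for all penalties between zero and the noise level, except near the two endpoints. With Gaussian noise features and $q\le n/2$ whitened outcomes, the same rule governs normalized, nearly orthogonal influential features, whatever their relation to the outcome.

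If, in addition, $q\log p=o(n)$, the signal has fixed dimension, the remaining outcome directions are Gaussian and the linear main effects are weak, we obtain the exact limiting probability of sure screening. A feature without a linear main effect then survives if $p\ll n\sqrt q$, and is discarded at every penalty if $p\gg n\sqrt q$. In an example, the forest alone finds such a feature on both sides of this threshold.

**Keywords:** Multivariate Random Forests, Multivariate LASSO, Sure Screening, Canonical Correlation, GWAS

## 1 Introduction

Feature selection in ultrahigh dimension is often done in stages, with a cheap method preparing a shortlist for an expensive one. Filter methods, such as sure independence screening [2] and single-feature canonical correlation analysis (CCA), score each feature separately. Embedded methods, such as the LASSO and random forests, fit all features together. They are usually preferred when some features may have little marginal association with the outcome.

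Wang et al. [1] studied the permutation-based variable importance measure (PVIM) of multivariate random forests (MRF). Under moment, growth and minimum-importance conditions they established the sure screening property
$$\mathrm P(\mathcal D\subseteq\widehat{\mathcal D}_n)\longrightarrow1,$$
where $\mathcal D$ and $\widehat{\mathcal D}_n$ are the influential and the selected features. Their facial morphology data, with 50 outcomes and 453,273 SNPs, were too large for the forest. They therefore pre-screened with a LASSO, reasoning that its many false selections make it unlikely to lose a true feature. Their theorem does not cover this step, and the forest cannot recover anything the step discards.

Existing theory for the multivariate LASSO [3, 4] addresses other regimes. Support recovery theorems and oracle inequalities [5–8] assume a linear model and a penalty large enough to suppress the noise. Genovese et al. [9] compare the recovery conditions of the LASSO and marginal regression for one outcome. Message passing analyses [10, 11] describe averages over features when $p$ is proportional to $n$. For small penalties, some solution has at most $nq$ active features [12]. None of these results says which features a generously tuned LASSO retains.

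In this paper, we identify them when the outcomes are many, the influential features are few and the noise features are independent.

1. For sub-Gaussian noise features, including genotypes, selection is decided by a marginal score and an explicit cutoff, up to a margin and over the range of penalties specified in Section 2 (Theorem 1).
2. For Gaussian noise features and whitened outcomes, the same holds for normalized, nearly orthogonal influential features. No regression model is assumed, and the score is essentially the CCA statistic (Theorem 2).
3. For a fixed-dimensional signal among Gaussian outcomes, with weak linear main effects and arbitrary nonlinear effects, this gives the exact limiting probability of sure screening. The transition occurs at $p\asymp n\sqrt q$ (Theorem 3).

In these settings the two-step procedure inherits the weakness of the marginal method that it was meant to replace.

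Section 2 presents the setting and the theorems. Section 3 gives an example separating the forest from the two-step procedure. Section 4 relates the results to the data of [1], and Section 5 discusses earlier ideas and limitations. Proofs are in the Appendix.

## 2 Methodology

Let $Y\in\mathbb R^{n\times q}$ be the outcome matrix and $x_1,\dots,x_p\in\mathbb R^n$ the feature columns. Let $\mathcal D$ index the influential features and put $d=\mathrm{Card}(\mathcal D)$. The other features are called noise features. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms.

We scale the outcomes so that $\|Y\|_F=1$, which only changes the units of the penalty. The stable rank of $Y$ is then $r=\|Y\|^{-2}\le\min(n,q)$. The outcomes are *whitened* if $Y^\top Y=I_q/q$, in which case $r=q$. Principal component scores rescaled to equal variance have this form.

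### 2.1 The LASSO Pre-screen and the Marginal Cutoff

The multivariate LASSO minimizes
$$\frac12\Big\|Y-\sum_{j=1}^px_j\beta_j^\top\Big\|_F^2+\lambda\sum_{j=1}^p\|\beta_j\|\tag{1}$$
over $\beta_1,\dots,\beta_p\in\mathbb R^q$, and retains $\widehat{\mathcal S}_\lambda=\{j:\hat\beta_j\ne0\}$. Our statements hold for every choice of minimizer. We also put $\widehat{\mathcal S}_0=\bigcup_{\lambda>0}\widehat{\mathcal S}_\lambda$. This set contains the output of every tuning rule, including cross-validation.

Define the marginal score
$$s_j=\|Y^\top x_j\|^2-1 .$$
A standardized noise feature has $\mathbf Es_j=0$. The noise level of the penalty is therefore $\lambda=1$, and generous pre-screening corresponds to $0<\lambda<1$. For whitened outcomes, $q(1+s_j)/\|x_j\|^2$ is the squared uncentered sample canonical correlation between feature $j$ and the outcomes.

Let $\bar\lambda=1-1/\log p$. For $0\le\lambda\le\bar\lambda$, define the cutoff $t_\lambda$ as the unique solution of
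$$\sum_{j=1}^p(s_j-t_\lambda)_+=2n(1-\lambda).\tag{2}$$
For $\lambda>\bar\lambda$, put $t_\lambda=t_{\bar\lambda}$. Computing the cutoff takes one matrix product and one sort.

### 2.2 Theoretical Properties of the Pre-screen

All quantities may depend on $n$. Let $\kappa=\max\{r^{-1/2},\,n/p\}$.

**Condition 1.** Given $Y$ and $(x_j)_{j\in\mathcal D}$, the entries of the noise features are independent, with mean 0, variance 1 and sub-Gaussian norm at most a constant $K$.

**Condition 2.** We have $\kappa(\log p)^c\to0$ for every fixed $c$. Moreover, $d\le\kappa^{-1/2}$, and $\|x_j\|^2\le2n$ for $j\in\mathcal D$.

Condition 1 covers independent standardized genotypes with allele frequencies bounded away from 0 and 1. The growth requirement in Condition 2 holds, for example, if $r\ge n^\epsilon$ and $n^{1+\epsilon}\le p\le n^{1/\epsilon}$ for some $\epsilon>0$.

Call $\lambda$ *admissible* if $\lambda\ge1/\log p$. If the noise features are Gaussian, call every $\lambda>0$ admissible. We say that feature $j$ *follows the marginal rule* if, simultaneously for all admissible $\lambda$,
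$$
\begin{aligned}
s_j\le t_\lambda-\kappa^{6/5}\ &\Longrightarrow\ j\notin\widehat{\mathcal S}_\lambda,\\
s_j\ge t_\lambda+\kappa^{6/5}\ \text{ and }\ \lambda\le\bar\lambda\ &\Longrightarrow\ j\in\widehat{\mathcal S}_\lambda .
\end{aligned}
$$

**Theorem 1 (Noise features).** *Under Conditions 1 and 2, with probability $1-O(p^{-c})$ for every fixed $c$, all noise features follow the marginal rule.*

For whitened outcomes, Gaussian noise features and $p\ge n\sqrt q$, the margin is $q^{-3/5}$. It is negligible against the standard deviation $\sqrt{2/q}$ of a noise score.

To treat influential features, let $\Pi$ be the projection onto the column space of $Y$. For $j\in\mathcal D$, let $v_j$ be the projection of $x_j$ onto
$$\mathrm{span}\{\Pi x_i,\ (I-\Pi)x_i:\ i\in\mathcal D\setminus\{j\}\}.\tag{3}$$
It measures the overlap of $x_j$ with the other influential features, and it vanishes if $d=1$.

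**Theorem 2 (Influential features).** *Assume Conditions 1 and 2, Gaussian noise features, whitened outcomes and $q\le n/2$. With probability $1-O(p^{-c})$ for every fixed $c$, the marginal rule is also followed by every $j\in\mathcal D$ satisfying*
$$\|v_j\|^2\le\kappa^{-1/4},\qquad\big|\|x_j\|^2/n-1\big|\le\kappa^{3/4}.\tag{4}$$

We now apply these results to a sampling model with weak linear main effects. Nonlinear effects and interactions may be arbitrarily strong.

**Condition 3.** The subjects are i.i.d., and $d$ and $q_0$ are fixed. The outcome vector is an invertible linear image of $(U,W)\in\mathbb R^{q_0}\times\mathbb R^{q-q_0}$, and the outcome matrix is whitened before (1) is solved. Furthermore:

- The pair $(X_{\mathcal D},U)$ is centered and has bounded fourth moments, with $\mathrm{Cov}(X_{\mathcal D})=I_d$ and $\mathrm{Cov}(U)=I_{q_0}$.
- The coordinates of $W$ and the noise features are independent standard normals, independent of $(X_{\mathcal D},U)$.
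- The squared canonical correlations $R_j^2=\|\mathbf E[X^{(j)}U]\|^2$ satisfy $nR_j^2\le\sqrt q\log p$ for $j\in\mathcal D$.
- Both $q$ and $p/n$ outgrow every power of $\log p$, and $q\log p=o(n)$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Put $\Psi(z)=\varphi(z)-z\bar\Phi(z)=\int_z^\infty\bar\Phi$, and define $z_\lambda$ by
$$\Psi(z_\lambda)=(1-\lambda)\frac{n\sqrt{2q}}{p}.$$

**Theorem 3 (Exact screening probability).** *Assume Condition 3 and fix $\lambda\in[0,1)$. For every $\mathcal J\subseteq\mathcal D$,*
$$\mathrm P(\mathcal J\subseteq\widehat{\mathcal S}_\lambda)=\prod_{j\in\mathcal J}\Phi\Big(\frac{nR_j^2}{\sqrt{2q}}-z_\lambda\Big)+o(1).\tag{5}$$
*Moreover, $\mathrm{Card}(\widehat{\mathcal S}_\lambda)/\{p\bar\Phi(z_\lambda)\}\to1$ in probability.*

**Remark.** With $\mathcal J=\mathcal D$ and $\lambda=0$, formula (5) bounds the sure screening probability of the two-step procedure for every tuning rule and every second-stage method. There are three regimes.

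- If $p/(n\sqrt q)\to0$, then $z_\lambda\to-\infty$ and the pre-screen has the sure screening property.
- If $p\asymp n\sqrt q$, a feature with $R_j=0$ survives with probability $\bar\Phi(z_\lambda)+o(1)$, the same as a noise feature.
- If $p/(n\sqrt q)\to\infty$, then $z_\lambda^2\sim2\log\{p/(n\sqrt q)\}$, and the sharp boundary for retention is
$$nR_j^2\sim2\sqrt{q\log\frac{p}{n\sqrt q}} .$$

Bonferroni thresholding of the same scores has boundary $2\sqrt{q\log p}$. In the third regime, the pre-screen thus improves on single-feature testing only inside the logarithm.

## 3 An Example

Let $X^{(1)}$ be a standardized genotype, equal to $-\sqrt2,0,\sqrt2$ with probabilities $1/4,1/2,1/4$. Put $h=1$ for heterozygotes ($X^{(1)}=0$) and $h=-1$ otherwise. The outcome vector is $he_1+\varepsilon$, where $e_1$ is the first coordinate vector of $\mathbb R^q$. The coordinates of $\varepsilon$ and the other features are independent standard normals, independent of $X^{(1)}$. Take $q=\lfloor n^{1/10}\rfloor$ and $n^{1.01}\le p\le n^2$.

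Grow $m=n^2$ trees on the raw outcomes, using subsamples of size $k=\lfloor n^{1/4}\rfloor$, $\texttt{mtry}=p$ and at least five observations per leaf. These values of $m$ and $k$ satisfy the growth condition (C3) of [1] with $\alpha=1$. As in [1], a genotype is split into one category against the rest.

Splits minimize the usual total within-child sum of squares, with a fixed rule for ties. We use this criterion because the Mahalanobis sum displayed in [1] equals $(n_A-1)q$, whatever the outcomes, when it is computed with the invertible sample covariance of the node $A$ itself.

The importance $\hat\Lambda^{(1)}_n$ is the increase in out-of-bag mean squared error after a uniform non-identity permutation of feature 1, averaged over the trees.

**Proposition.** *In this example, $\mathbf E\hat\Lambda_n^{(1)}\to2$ and $\mathrm{Var}(\hat\Lambda_n^{(1)})\to0$. The forest alone, with the rule $\hat\Lambda_n^{(1)}>1/2$, therefore retains feature 1 with probability tending to one.*

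*The whitened pre-screen with fixed $\lambda\in(0,1)$ retains feature 1 with probability tending to one if $p/n^{21/20}\to0$. If $p/n^{21/20}\to\infty$, then with probability tending to one it discards feature 1 at every penalty.*

## 4 Implications for the Facial Morphology Data

The relevant ratio is $p/(n\sqrt{2q})$. It is 0.56 and 0.79 in the two simulations of [1] where the LASSO had overall success rates of 98% and 95%. Their larger simulations have higher ratios, but there CCA also found most of the true features. In the real data, the ratio is about 51 for males and 31 for females. This suggests that the simulations do not show whether SNPs acting only through interactions survived the real pre-screen.

The comparison is only indicative. Our results are asymptotic, and real SNPs are dependent. Also, the reported shortlists of 66,979 and 97,786 SNPs exceed $nq=44{,}500$ and $nq=72{,}600$, respectively. By the bound recalled in Section 1, they cannot be supports of unique exact minimizers of (1). The implementation in [1] may therefore differ from the estimator studied here.

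## 5 Discussion

The proofs build on several known ideas. Localizing a dual solution by a duality gap underlies safe screening rules [13]. The weighted matrix in Lemma 1 is the information matrix in the connection between the group LASSO and Bayes $A$-optimal design found by Sagnol and Pauwels [14]. Our approximate solution resembles the identity perturbation used in ellipsoid fitting, for example in [15]. Leaving out one feature is a standard device [16], and (2) resembles the calibration equation of message passing [10]. The additional step is to locate the norm of the dual solution more precisely than the fluctuations of the scores. This decides membership feature by feature.

Several restrictions remain. We treat exact minimizers without an intercept, and we do not cover linkage disequilibrium or a fixed number of outcomes. Condition (4) excludes strongly correlated influential features, for which joint fitting can matter. Finally, our positive results concern the pre-screen only. They do not show that PVIM remains valid after the out-of-bag observations have been used to choose the shortlist.

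## Appendix

In the proofs of Theorems 1 and 2, we condition on $Y$ and $(x_j)_{j\in\mathcal D}$ and take $n$ large. Put $\ell=\log^2p$ and $G=YY^\top$. Then
$$\operatorname{tr}G=1,\qquad\|G\|_F\le\|Y\|\le\kappa,\qquad1/p\le1/n\le\kappa^2,\qquad d/r\le\kappa^{3/2}.$$
The symbol $\tilde O(y)$ denotes a quantity whose absolute value or Frobenius norm is at most $(\log p)^Cy$, uniformly in all indices. An event is *overwhelming* if it fails with probability $O(p^{-c})$ for every $c$. All such bounds below are uniform, so polynomially many of these events may be intersected.

We use two standard inequalities.

- **Hanson–Wright** [17]. If $x$ is distributed as in Condition 1, $H$ is fixed and $y\ge1$, then $\mathrm P(|x^\top Hx-\operatorname{tr}H|>y\|H\|_F)\le2e^{-c_Ky}$. Taking $y=\ell$ gives an overwhelming event.
- **Matrix Bernstein** [18]. If $Z_j$ are independent centered symmetric $n\times n$ matrices with $\|Z_j\|\le b$ and $\|\sum\mathbf EZ_j^2\|\le v$, then $\mathrm P(\|\sum Z_j\|>y)\le2n\exp\{-y^2/(2v+2by/3)\}$.

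### A.1 The problem without one feature

Let $\Theta_{j,\lambda}$ be the Frobenius projection of $Y/\lambda$ onto
$$\mathcal K_j=\{\Theta\in\mathbb R^{n\times q}:\|\Theta^\top x_i\|\le1\text{ for all }i\ne j\}.$$
Put $a_{j,\lambda}=\|\Theta_{j,\lambda}\|_F^2$ and $H_{j,\lambda}=\Theta_{j,\lambda}\Theta_{j,\lambda}^\top-a_{j,\lambda}G$. Then $\operatorname{tr}H_{j,\lambda}=0$, and
$$u_{j,\lambda}:=\|\Theta_{j,\lambda}^\top x_j\|^2=a_{j,\lambda}(1+s_j)+x_j^\top H_{j,\lambda}x_j.\tag{6}$$

**Lemma 1.** *The following hold deterministically.*

*(a) If $u_{j,\lambda}<1$, then $j\notin\widehat{\mathcal S}_\lambda$. If $u_{j,\lambda}>1$, then $j\in\widehat{\mathcal S}_\lambda$. Also, $\|\lambda\Theta_{j,\lambda}\|\le\|Y\|$.*

*(b) If $\lambda<\lambda'$, then $\|\Theta_{j,\lambda}-\Theta_{j,\lambda'}\|_F^2\le a_{j,\lambda}-a_{j,\lambda'}$.*

*(c) For weights $w_i\ge0$, put*
$$M=\lambda I+\sum_{i\ne j}w_ix_ix_i^\top,\qquad\sigma(\Theta)=\sum_{i\ne j}w_i(1-\|\Theta^\top x_i\|^2).$$
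*If $M\succeq\gamma I$ with $\gamma>0$, then every $\Theta^0\in\mathcal K_j$ satisfies*
$$\sigma(\Theta_{j,\lambda})+\frac\gamma2\|\Theta_{j,\lambda}-\Theta^0\|_F^2\le\sigma(\Theta^0)+\frac2\gamma\|Y-M\Theta^0\|_F^2.$$

*Proof.* (a) Take a minimizer of (1), with or without feature $j$, and let $\Theta$ be its residual divided by $\lambda$. The optimality conditions are $\|\Theta^\top x_i\|\le1$ and $\hat\beta_i=\|\hat\beta_i\|\Theta^\top x_i$. For any feasible $\Theta'$,
$$\langle Y-\lambda\Theta,\Theta'-\Theta\rangle=\sum_i\big(\hat\beta_i^\top\Theta'^\top x_i-\|\hat\beta_i\|\big)\le0.$$
Thus $\Theta$ is the projection of $Y/\lambda$ onto the feasible set. The identity $Y=(\lambda I+\sum\|\hat\beta_i\|x_ix_i^\top)\Theta$ gives the norm bound.

If $u_{j,\lambda}<1$, the projections with and without feature $j$ coincide and constraint $j$ is slack, so $\hat\beta_j=0$. Conversely, a minimizer with $\hat\beta_j=0$ also solves the reduced problem, which forces $u_{j,\lambda}\le1$.

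(b) Write $\Theta,\Theta'$ for the two projections. Adding their variational inequalities gives $\langle\lambda\Theta-\lambda'\Theta',\Theta-\Theta'\rangle\le0$. Equivalently,
$$(\lambda+\lambda')\|\Theta-\Theta'\|_F^2\le(\lambda'-\lambda)(\|\Theta\|_F^2-\|\Theta'\|_F^2).$$

(c) The matrix $\Theta=\Theta_{j,\lambda}$ maximizes $L(\Theta)=2\langle Y,\Theta\rangle-\lambda\|\Theta\|_F^2$ on $\mathcal K_j$. With $\Delta=\Theta-\Theta^0$, expansion gives
$$(L+\sigma)(\Theta)-(L+\sigma)(\Theta^0)=2\langle Y-M\Theta^0,\Delta\rangle-\langle\Delta,M\Delta\rangle.$$
Now use $L(\Theta)\ge L(\Theta^0)$ and $2yy'\le2y^2/\gamma+\gamma y'^2/2$. ∎

**Lemma 2.** *Under Conditions 1 and 2, with overwhelming probability, for all $j\le p$ and all admissible $\lambda$,*
$$a_{j,\lambda}\le2,\qquad\|H_{j,\lambda}\|_F=\tilde O(\kappa^{3/2}),\qquad\|H_{j,\lambda}\|_*=\tilde O(\kappa^{1/2}).$$
*If also $\lambda\le\bar\lambda$, then $t_\lambda=\tilde O(\kappa)$ and $a_{j,\lambda}=1-t_\lambda+\tilde O(\kappa^{5/4})$.*

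*Proof.* We choose weights, build an approximate solution from them, and apply Lemma 1(c).

**Step 1: the weights.** For $j\notin\mathcal D$, the event $\mathcal E_j=\{\|x_j\|^2\le2n,\ |s_j|\le\ell\kappa\}$ is overwhelming. For $t\in[-2\ell\kappa,\ell\kappa]$, define
$$w_j=\mathbb 1_{\mathcal E_j}\frac{(s_j-t)_+}{2n}\le\frac{2\ell\kappa}n,\qquad\delta=\sum_jw_j,\qquad F=\sum_jw_j(x_jx_j^\top-I),$$
with $w_j=0$ for $j\in\mathcal D$. Take a grid of mesh $p^{-2}$ in this interval.

Suppose all the $\mathcal E_j$ hold. Then $\delta$ is $p$-Lipschitz in $t$. It vanishes at the right endpoint and is at least $\ell/4$ at the left endpoint. Throughout the interval, the influential features contribute at most $2nd/r$ to the sum in (2). Hence every $\lambda\in(0,1]$ has a grid point $t$ with
$$\lambda+\delta=1+O(\kappa^{3/2}).\tag{7}$$
For $\lambda\le\bar\lambda$, the cutoff $t_\lambda$ lies in the interval, and we choose $t$ with $|t-t_\lambda|\le p^{-2}$.

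The chosen grid points have $\delta\le2$. At a grid point with $\mathbf E\delta>4$, Chernoff's bound gives $\mathrm P(\delta\le2)\le e^{-n/(4\ell\kappa)}$. By a union bound, it suffices to work at a fixed grid point with $\mathbf E\delta\le4$, on the event $\delta\le2$.

Let $\bar F=\mathbf EF$. For $\|H\|_F=1$, put $\zeta_j=x_j^\top Hx_j-\operatorname{tr}H$. By Hanson–Wright,
$$|\langle\bar F,H\rangle|\le\ell\,\mathbf E\delta+\sum_{j\notin\mathcal D}\mathbf E\big[|\zeta_j|\mathbb 1_{\{|\zeta_j|>\ell\}}\big]\le5\ell.$$
Thus $\|\bar F\|_F\le5\ell$. The summands of $F$ have norm at most $4\ell\kappa$, and their expected squares sum to a matrix dominated by $4\ell\kappa(\bar F+8I)$. Matrix Bernstein gives, with overwhelming probability,
$$\|F-\bar F\|=\tilde O(\kappa^{1/2}),\qquad\|F\|=\tilde O(1).$$
For any matrix $B$, we have $\|FB\|_F\le\|F-\bar F\|\|B\|_F+\|\bar F\|_F\|B\|$. Taking $B=Y$ and then $B=FY$ yields
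$$FY=\tilde O(\kappa^{1/2}),\qquad F^2Y=\tilde O(\kappa).\tag{8}$$

For Gaussian noise features, we also have $\bar F\succeq-o(1)I$. Indeed, $x\mapsto(\|Y^\top x\|^2-1-t)_+$ is convex. For standard normal $Z$ and convex $g$ of polynomial growth, $\mathbf E[g(Z)(Z^2-1)]=\mathbf E[Zg'(Z)]\ge0$. Apply this along any unit direction, conditionally on the orthogonal coordinates. By Cauchy–Schwarz, the indicators $\mathbb 1_{\mathcal E_j}$ change the total by $o(1)$.

**Step 2: an approximate solution.** Let $Q$ project onto the span of the influential columns, and put
$$V=(I-Q)(I-F)Y.$$
Since $Q$ has rank at most $d$, we have $Q(I-F)Y=\tilde O(\sqrt{d/r})=\tilde O(\kappa^{3/4})$. Together with (8), this gives $V-Y=\tilde O(\kappa^{1/2})$. Also $\|V\|=\tilde O(\kappa)$, and
$$\tau:=\|V\|_F^2=1-2\sum_jw_js_j+\|FY\|_F^2-\|Q(I-F)Y\|_F^2=1+\tilde O(\kappa).$$

For $j\in\mathcal D$, we have $V^\top x_j=0$. For $j\notin\mathcal D$, define $F_j$ and $V_j$ by omitting the $j$th summand of $F$. They are independent of $x_j$, and
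$$\|V-V_j\|_F\le w_j(\|x_j\|\|Y^\top x_j\|+1)=\tilde O(\kappa^2).$$
In particular, $V_jV_j^\top-G=\tilde O(\kappa^{3/2})$. Apply Hanson–Wright, conditionally on the other features, to $V_jV_j^\top-G$, to $(V_j-Y)(V_j-Y)^\top$ and to $I-Q$. With overwhelming probability,
$$\|V_j^\top x_j\|^2=\tau+s_j+\tilde O(\kappa^{3/2}),\qquad(V_j-Y)^\top x_j=\tilde O(\kappa^{1/2}),\qquad x_j^\top(I-Q)x_j=n+\tilde O(n\kappa).$$
Moreover,
$$
\begin{aligned}
V^\top x_j&=V_j^\top x_j-w_j\{x_j^\top(I-Q)x_j\}Y^\top x_j+w_jY^\top(I-Q)x_j\\
&=V_j^\top x_j-nw_jY^\top x_j+\tilde O(\kappa^2).
\end{aligned}
$$
Here $2nw_j=(s_j-t)_+=\tilde O(\kappa)$ and $\langle V_j^\top x_j,Y^\top x_j\rangle=1+\tilde O(\kappa^{1/2})$. Taking squared norms gives
$$\|V^\top x_j\|^2=\tau+\min(s_j,t)+\tilde O(\kappa^{3/2}).\tag{9}$$

Let $e$ be the largest absolute error in (9), and put $\Theta^0=V/\sqrt{\tau+t+e}$. Then $\Theta^0$ satisfies all $p$ constraints, and $1-\|\Theta^{0\top}x_i\|^2=\tilde O(\kappa^{3/2})$ whenever $w_i>0$. Furthermore,
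$$\Theta^0=V+\tilde O(\kappa),\qquad\|\Theta^0\|=\tilde O(\kappa),\qquad\|\Theta^0\|_F^2=1-t+\tilde O(\kappa^{3/2}).\tag{10}$$

**Step 3: comparison with the true solution.** Fix any $j$ and an admissible $\lambda\le1$. Apply Lemma 1(c) with the weights at the grid point chosen in (7). Put $F_j=F$ if $j\in\mathcal D$. Then
$$M=(\lambda+\delta-w_j)I+F_j,\qquad\|M-(I+F)\|=\tilde O(\kappa).$$
We may take $\gamma=1/\log p$. In general this follows from $M\succeq\lambda I$, and in the Gaussian case Step 1 gives $M\succeq I/2$.

Step 2 gives $\sigma(\Theta^0)=\tilde O(\kappa^{3/2})$. By (8) and (10),
$$Y-M\Theta^0=F^2Y+(I+F)Q(I-F)Y+\tilde O(\kappa)=\tilde O(\kappa^{3/4}).$$
Write $\Theta=\Theta_{j,\lambda}=\Theta^0+\Delta$. Since $\sigma(\Theta)\ge0$, Lemma 1(c) gives
$$\Delta=\tilde O(\kappa^{3/4}),\qquad\sigma(\Theta)=\tilde O(\kappa^{3/2}).$$
The matrix $N=\Theta\Theta^\top-\Theta^0\Theta^{0\top}=\Theta^0\Delta^\top+\Delta\Theta^{0\top}+\Delta\Delta^\top$ therefore satisfies
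$$\|N\|_F=\tilde O(\kappa^{3/2}),\qquad\|N\|_*=\tilde O(\kappa^{3/4}).$$

To estimate its trace more precisely, use the identity
$$\sigma(\Theta^0)-\sigma(\Theta)=(\delta-w_j)\operatorname{tr}N+\langle F_j,N\rangle.$$
The left side is $\tilde O(\kappa^{3/2})$, and
$$|\langle F_j,N\rangle|\le\|F_j-\bar F\|\|N\|_*+\|\bar F\|_F\|N\|_F=\tilde O(\kappa^{5/4}).$$
For $\lambda\le\bar\lambda$, (7) gives $\delta-w_j\ge1/(2\log p)$. Hence $\operatorname{tr}N=\tilde O(\kappa^{5/4})$, and (10) gives the stated expansion of $a_{j,\lambda}$.

It remains to bound $H_{j,\lambda}$ for all admissible $\lambda$. Put $\mu=\max(\lambda,1)$ and $B=\mu^2\Theta_{j,\lambda}\Theta_{j,\lambda}^\top-G$. We claim that
$$\|B\|_F=\tilde O(\kappa^{3/2}),\qquad\|B\|_*=\tilde O(\kappa^{1/2}).$$
For $\lambda\le1$, this follows from the bounds on $N$, together with $\Theta^0-Y=\tilde O(\kappa^{1/2})$ and $\|\Theta^0\|=\tilde O(\kappa)$.

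For $\lambda>1$, the matrix $\lambda\Theta_{j,\lambda}$ is the projection of $Y$ onto $\lambda\mathcal K_j\supseteq\mathcal K_j$. Thus
$$\|\lambda\Theta_{j,\lambda}-Y\|_F\le\|\Theta_{j,1}-Y\|_F=\tilde O(\kappa^{1/2}).$$
Since $\|\lambda\Theta_{j,\lambda}\|\le\kappa$ by Lemma 1(a), the claim follows in this case too.

Finally, $\mu^2a_{j,\lambda}=1+\operatorname{tr}B$ and $\mu^2H_{j,\lambda}=B-(\operatorname{tr}B)G$. These give the remaining assertions. ∎

### A.2 Proof of Theorem 1

Fix $j\notin\mathcal D$. Divide $[0,2]$ into intervals of length $p^{-4}$, and choose one penalty for each interval visited by $\lambda\mapsto a_{j,\lambda}$. This net does not depend on $x_j$. By Lemma 1(b), whenever $a_{j,\lambda}\le2$, the matrix $H_{j,\lambda}$ is within $O(p^{-2})$ in nuclear norm of its value at a net point.

Apply Hanson–Wright at the $O(p^4)$ net points, and use $\|x_j\|^2\le2n$ to pass to other penalties. With overwhelming probability, for all admissible $\lambda$,
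$$|x_j^\top H_{j,\lambda}x_j|\le\ell\|H_{j,\lambda}\|_F+O(1/p)=\tilde O(\kappa^{3/2}).$$
For $\lambda\le\bar\lambda$, (6) and Lemma 2 now give
$$u_{j,\lambda}-1=s_j-t_\lambda+\tilde O(\kappa^{5/4}).$$
For $\lambda>\bar\lambda$, the same relation holds with "$\le$", because $a_{j,\lambda}\le a_{j,\bar\lambda}$. The error is $o(\kappa^{6/5})$ by Condition 2. Lemma 1(a) and a union bound over $j$ complete the proof. ∎

### A.3 Proof of Theorem 2

Fix $j\in\mathcal D$ satisfying (4). Let $\mathcal U_0$ be the space (3), which is invariant under $\Pi$. Put
$$\mathcal U_1=\mathrm{range}(\Pi)\cap\mathcal U_0^\perp,\qquad\mathcal U_2=\ker(\Pi)\cap\mathcal U_0^\perp,$$
and let $\Pi_0,\Pi_1,\Pi_2$ be the three projections. They sum to $I$.

Let $O$ be an orthogonal matrix that fixes $\mathcal U_0$ pointwise and preserves $\mathcal U_1$ and $\mathcal U_2$. It fixes every other influential column and preserves the law of the Gaussian noise features. Since $Y$ is whitened, $OY=YO'$ for an orthogonal $q\times q$ matrix $O'$.

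Replacing $Y$ by $YO'$ leaves $\Theta_{j,\lambda}\Theta_{j,\lambda}^\top$ unchanged. Multiplying all the data by $O$ conjugates it by $O$. Also, $O$ commutes with $G=\Pi/q$. The path $(a_{j,\lambda},O^\top H_{j,\lambda}O)_{\lambda>0}$ therefore has the same law as $(a_{j,\lambda},H_{j,\lambda})_{\lambda>0}$.

To bound $x_j^\top H_{j,\lambda}x_j$ in terms of the norms of $H_{j,\lambda}$, we may thus replace $x_j$ by $Ox_j$, with $O$ independent of the data and Haar distributed on $\mathcal U_1$ and $\mathcal U_2$. For an independent $g\sim N(0,I_n)$, we can write
$$Ox_j=v_j+c_1\Pi_1g+c_2\Pi_2g,\qquad c_i=\frac{\|\Pi_ix_j\|}{\|\Pi_ig\|}.$$
We have $\|\Pi x_j\|^2=q(1+s_j)$. The dimensions of $\mathcal U_1$ and $\mathcal U_2$ are within $d$ of $q$ and $n-q$. By (4), $q\le n/2$ and Hanson–Wright, with overwhelming probability,
$$c_i^2=1+\tilde O(|s_j|+\kappa^{3/4}),\qquad i=1,2.$$

Let $H$ be the value of $H_{j,\lambda}$ at a point of the net from Section A.2. Apply Hanson–Wright to the matrices $\Pi_iH\Pi_{i'}$, and the Gaussian tail bound to $v_j^\top H\Pi_ig$. This gives
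$$(Ox_j)^\top H(Ox_j)=c_1^2\operatorname{tr}(\Pi_1H)+c_2^2\operatorname{tr}(\Pi_2H)+\tilde O\big((\|v_j\|^2+c_1^2+c_2^2)\|H\|_F\big).$$
Each trace is at most $\|H\|_*$ in absolute value. Since $\operatorname{tr}H=0$, their sum is $-\operatorname{tr}(\Pi_0H)$, which is at most $\sqrt{2d}\|H\|_F$ in absolute value. The right side is therefore
$$\tilde O\big((|s_j|+\kappa^{3/4})\|H\|_*+\kappa^{-1/4}\|H\|_F\big).$$

Passing from the net to all penalties costs $O(1/p)$. By Lemma 2, with overwhelming probability and for all $\lambda>0$,
$$x_j^\top H_{j,\lambda}x_j=\tilde O(|s_j|\kappa^{1/2}+\kappa^{5/4}).$$
Substitute this into (6), and use $|s_j|\le|s_j-t_\lambda|+\tilde O(\kappa)$. For $\lambda\le\bar\lambda$, we obtain
$$u_{j,\lambda}-1=(s_j-t_\lambda)(1+o(1))+\tilde O(\kappa^{5/4}).$$
For larger $\lambda$, the same holds with "$\le$". Lemma 1(a) and a union bound over $j$ finish the proof. ∎

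### A.4 Proof of Theorem 3

Put $Z_j=\sqrt{q/2}\,s_j=(\|\Pi x_j\|^2-q)/\sqrt{2q}$ and $\hat z=\sqrt{q/2}\,t_\lambda$.

**Step 1: the influential scores.** Let $\mathbf X$ and $\mathbf U$ be the sample matrices of $X_{\mathcal D}$ and $U$, and let $\Pi_U$ project onto the columns of $\mathbf U$. The fourth moment bound gives
$$\mathbf X^\top\mathbf X=nI+O_P(\sqrt n),\qquad\mathbf U^\top\mathbf U=nI+O_P(\sqrt n),\qquad\mathbf U^\top x_j=n\mathbf E[X^{(j)}U]+O_P(\sqrt n).$$
Hence $\|\Pi_Ux_j\|=\sqrt nR_j+O_P(1)$, and $\|\Pi_Ux_j\|^2=nR_j^2+o_P(\sqrt q)$.

Given $(\mathbf X,\mathbf U)$ with $\mathbf U$ of full rank, the matrix $\Pi'=\Pi-\Pi_U$ projects onto a uniformly random subspace of $\ker\Pi_U$ of dimension $q-q_0$. A uniform orthonormal frame is a normalized Gaussian matrix. Therefore, conditionally,
$$\mathbf X^\top\Pi'\mathbf X\overset{d}{=}B^\top\mathcal W_1B,\qquad B=(\mathcal W_1+\mathcal W_2)^{-1/2}\{\mathbf X^\top(I-\Pi_U)\mathbf X\}^{1/2},$$
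where $\mathcal W_1,\mathcal W_2$ are independent standard $d\times d$ Wishart matrices with $q-q_0$ and $n-q$ degrees of freedom. Since $q\log p=o(n)$,
$$B=I+O_P(n^{-1/2}+\sqrt q\log p/n)=I+o_P(q^{-1/2}).$$
The diagonal entries of $\mathcal W_1$ are independent chi-squares, so
$$\big(Z_j-nR_j^2/\sqrt{2q}\big)_{j\in\mathcal D}\ \Longrightarrow\ N(0,I_d).\tag{11}$$

The same calculation gives
$$\mathbf X^\top\Pi\mathbf X=qI+O_P(\sqrt q\log p),\qquad\mathbf X^\top(I-\Pi)\mathbf X=(n-q)I+O_P(\sqrt n\log p).$$
Thus $\|v_j\|^2=O_P(\log^2p)$. Condition 2 and (4) hold with probability tending to one. By Theorems 1 and 2, so does the marginal rule for all $p$ features.

Since $t_\lambda\downarrow t_0$ as $\lambda\downarrow0$, the rule also applies to $\widehat{\mathcal S}_0$, with cutoff $t_0$ and strict inequalities. By passing to subsequences, it suffices to treat the next two cases separately.

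**Step 2: the case $n\sqrt q/p>\log^4p$.** Here $\kappa=n/p$ and $\max_j|s_j|=o_P(\kappa)$. Equation (2) gives $t_\lambda=-2(1-\lambda)\kappa(1+o_P(1))$. Every feature is retained with probability tending to one. Since $z_\lambda\to-\infty$, both assertions follow.

**Step 3: the case $n\sqrt q/p\le\log^4p$.** Write $z=z_\lambda$ and $\eta=1/\log p$. Then
$$-\sqrt2\log^4p\le z\le\sqrt{2\log p},\qquad\sqrt q\,\kappa^{6/5}=o(\eta).$$

The noise scores $Z_j$ are i.i.d. standardized $\chi^2_q$ variables. The Berry–Esseen and Cramér theorems [19] give
$$\mathrm P(Z_j>y)=\bar\Phi(y)\{1+O((1+y_+^3)/\sqrt q)\}\qquad\text{uniformly for }y\le q^{1/6}.$$
Integrate this up to $\log p$. The remaining tail integral is $O(e^{-c\log^2p})$ by the chi-square tail bound. Thus
$$\mathbf E(Z_j-y)_+=\Psi(y)\{1+O(q^{-1/3})\}\qquad\text{uniformly for }y\le2\sqrt{\log p}.$$

The normal tail satisfies
$$\frac1{1+|y|}\le-\frac{\Psi'(y)}{\Psi(y)}=\frac{\bar\Phi(y)}{\Psi(y)}\le C(1+y_+).\tag{12}$$
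For $y=z\pm\eta$, it follows that $p\Psi(y)\asymp n\sqrt q$. Splitting again at $\log p$ shows that $\mathbf E(Z_j-y)_+^2=\tilde O(\Psi(y))$. By (11), the influential features contribute only $O_P(\log^4p)$ to $\sum_j(Z_j-y)_+$. Chebyshev's inequality gives
$$\sum_{j=1}^p(Z_j-y)_+=p\Psi(y)\{1+O_P(q^{-1/3})\}.$$

Equation (2) reads $\sum_j(Z_j-\hat z)_+=p\Psi(z)$. By (12), the ratios $\Psi(z\pm\eta)/\Psi(z)$ differ from 1 by at least $c\log^{-5}p$, which dominates $q^{-1/3}$. Hence, with probability tending to one, $|\hat z-z|\le\eta$ and
$$\{j:Z_j>z+2\eta\}\subseteq\widehat{\mathcal S}_\lambda\subseteq\{j:Z_j>z-2\eta\}.$$

Formula (5) now follows from (11). The numbers of noise features in the two outer sets are binomial. Since $\eta(1+z_+)\to0$, both have mean $(1+o(1))p\bar\Phi(z)$, which diverges by (12). This proves the assertion about the cardinality. ∎

### A.5 Proof of the Proposition

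The statements about the pre-screen follow from Theorem 3, with $q_0=d=1$, $U=(h+\varepsilon^{(1)})/\sqrt2$ and $R_1=0$.

**The root split.** A split reduces the sum of squares by $\|\mathbf Y^\top a\|^2$, where $\mathbf Y$ is the subsample outcome matrix and $a$ is the centered, normalized indicator of one child. There are at most $pk$ splits on noise features, and their vectors $a$ are independent of $\mathbf Y$. For each of them, $\mathbf Y^\top a$ has independent centered sub-Gaussian coordinates. Hence, with probability $1-O(1/n)$, all these reductions are $O(q+\log n)=o(k)$.

With probability $1-O(1/n)$, the heterozygote split has reduction $k(1+o(1))$, and the two other genotype splits have reduction $k(1/3+o(1))$. So the root separates the heterozygotes with probability $1-O(1/n)$.

**The mean.** Consider the tree with this root split forced, on the event that both classes have at least five observations. Below the root, $h$ is constant in each node. All further splits are therefore unchanged when every error is negated. By symmetry, the expected first coordinate of the prediction at a new subject, given all the features, is that subject's value of $h$.

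The first coordinate of any prediction has second moment $O(\log k)$. By Cauchy–Schwarz, the actual tree $T$ thus satisfies $\mathbf E[h\,T^{(1)}(X)]\to1$.

For an out-of-bag subject moved by the permutation, the permuted feature vector has the law of $X$. It is independent of that subject's outcome and of the tree. The expected increase in squared error is therefore $2\mathbf E[h\,T^{(1)}(X)]$. A given subject is left fixed with probability at most $1/(n-k)$, so $\mathbf E\hat\Lambda_n^{(1)}\to2$.

**The variance.** Let $b$ be four times the largest squared outcome norm in the sample and in an independent copy of it. Every squared prediction error is at most $b$, and $\mathbf Eb^2=O(q^2)$.

Replace one subject by its copy. That subject is in-bag with probability $k/n$, and otherwise enters at most three error terms. So $\mathbf E[\hat\Lambda_n^{(1)}\mid\text{data}]$ changes by at most $2bk/n+3b/(n-k)$. The Efron–Stein inequality and the conditional independence of the trees give
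$$\mathrm{Var}(\hat\Lambda_n^{(1)})=O(q^2k^2/n+q^2/m)\longrightarrow0.\qquad∎$$

## References

1. Y. Wang, S. Thakar, A. Schick and G. Fu. Theoretical properties of multivariate random forest in feature selection and its application to facial morphology-gene detection. arXiv:2607.21880, 2026.
2. J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* 70, 2008.
3. M. Yuan and Y. Lin. Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. B* 68, 2006.
4. N. Simon, J. Friedman and T. Hastie. A blockwise descent algorithm for group-penalized multiresponse and multinomial regression. arXiv:1311.6529, 2013.
5. G. Obozinski, M. Wainwright and M. Jordan. Support union recovery in high-dimensional multivariate regression. *Ann. Statist.* 39, 2011.
6. W. Wang, Y. Liang and E. Xing. Sharp threshold for multivariate multi-response linear regression via block regularized Lasso. arXiv:1307.7993, 2013.
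7. K. Lounici, M. Pontil, S. van de Geer and A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39, 2011.
8. M. Kolar, J. Lafferty and L. Wasserman. Union support recovery in multi-task learning. *J. Mach. Learn. Res.* 12, 2011.
9. C. Genovese, J. Jin, L. Wasserman and Z. Yao. A comparison of the lasso and marginal regression. *J. Mach. Learn. Res.* 13, 2012.
10. M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory* 58, 2012.
11. A. Dey and D. Donoho. Optimal vector compressed sensing using James Stein shrinkage. arXiv:2505.00326, 2025.
12. J. Shenouda, R. Parhi, K. Lee and R. Nowak. Variation spaces for multi-output neural networks: insights on multi-task learning and network compression. *J. Mach. Learn. Res.* 25, 2024.
13. E. Ndiaye, O. Fercoq, A. Gramfort and J. Salmon. Gap Safe screening rules for sparsity enforcing penalties. *J. Mach. Learn. Res.* 18, 2017.
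14. G. Sagnol and E. Pauwels. An unexpected connection between Bayes A-optimal designs and the group lasso. arXiv:1809.01931, 2018.
15. D. Kane and I. Diakonikolas. A nearly tight bound for fitting an ellipsoid to Gaussian random points. arXiv:2212.11221, 2022.
16. N. El Karoui, D. Bean, P. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.* 110, 2013.
17. M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, 2013.
18. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
19. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.
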